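\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Prd}{\mathit{Prd}}

\title{Randomized Interval Selection with and without Binary Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized algorithms for selecting disjoint intervals that arrive in any order, when acceptances can be revoked. For weights proportional to length, the best known competitive ratio has been the deterministic $2\phi+1\approx4.236$ of Garay et al.\ (1997), where $\phi$ is the golden ratio. We prove an online version of Rad\'o's covering theorem: an algorithm can cover \emph{every} requested point with probability $1/\phi^2$, and no algorithm can guarantee more. This gives competitive ratio $\phi^2\approx2.618$. The ratio is optimal among algorithms that only compare endpoints, and optimal among all algorithms if the price per unit of length varies along the line and is unknown.

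We then turn to the binary predictions of Karavasilis (2025). For unit weights, the known $1$-consistent algorithm is $(2k+1)$-robust, where $k$ is the number of lengths. We show that the optimal robustness of a randomized $1$-consistent algorithm is exactly $5$. One random bit attains it, together with the guarantee $\OPT-\eta$ for prediction error $\eta$, which we also prove optimal. For proportional weights, we show that the optimal robustness at consistency $1+\epsilon$ is $\Theta(1/\sqrt\epsilon)$. The previous upper bound was $O(1/\epsilon)$.
\end{abstract}

\section{Introduction}

In online \emph{interval selection}, intervals of the real line are presented one at a time, and an algorithm maintains a set of disjoint ones whose total weight should be large. We work with \emph{any-order} arrivals and \emph{revocable acceptances}: an accepted interval may be dropped later, but an interval that was rejected or dropped is gone for good. The two standard objectives are the number of selected intervals (\emph{unit} weights) and their total length (\emph{proportional} weights). Deterministic algorithms are well understood for both. The optimal ratio is $2k$ for unit weights with $k$ distinct lengths \cite{BK}, and $2\phi+1$ for proportional weights \cite{Garay,Tomkins}.

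Karavasilis \cite{K} equips each interval with one untrusted bit, which predicts whether it belongs to an optimal solution, and designs deterministic algorithms that use these bits. That paper points out that no randomized algorithm is known to beat $2\phi+1$ for proportional weights. Determinism also limits what predictions can achieve. With unit weights, robustness must grow with $k$. With proportional weights, finite robustness forces consistency at least $\phi^2$ \cite{Han}. We show that randomization overcomes all three barriers, and we prove a lower bound in each case.

Our first result concerns covering. Rad\'o \cite{Rado} showed that every finite family of intervals has a disjoint subfamily covering half of the length of its union. Indeed, a minimal subcover splits into two disjoint subfamilies, and a fair coin then covers each point of the union with probability at least $1/2$. We determine the online counterpart of this probability. It is exactly
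\[
p=\frac1{\phi^2}=\frac{3-\sqrt5}{2}\approx0.382
\]
(Theorems \ref{thm:cover} and \ref{thm:cover-neg}). The algorithm is $\phi^2$-competitive for proportional weights, although it never looks at a length. The matching lower bound does not apply to the competitive ratio of algorithms that use lengths. For those, the optimal ratio now lies between $1+\ln2$ \cite{EL} and $\phi^2$, and we do not close this gap.

With predictions and unit weights, we determine both the best robustness and the best dependence on the error that a $1$-consistent algorithm can have (Theorems \ref{thm:unit} and \ref{thm:unit-neg}). With predictions and proportional weights, we determine the trade-off between consistency and robustness up to a constant factor (Theorems \ref{thm:prop} and \ref{thm:prop-neg}).

\medskip\noindent\textbf{Related work.}
Table \ref{tab} compares our bounds with the best earlier ones. The closest work besides \cite{K} is by Han \cite{Han}, who finds the optimal consistency for proportional weights when the guarantees must hold almost surely. For guarantees in expectation, Han obtains consistency $\gamma$ with robustness $2\phi\gamma/(\gamma-1)$ by a coin flip between two deterministic algorithms, and leaves the optimal trade-off open. Without predictions, Emek, Halld\'orsson and Ros\'en \cite{EHR} give a randomized $6$-competitive algorithm for unit weights. If intervals arrive by starting point, ratio $2$ is achievable for proportional weights \cite{FPZ}, and the lower bound $1+\ln2$ of \cite{EL} already holds there. Predictions with irrevocable decisions are studied in \cite{BFKL,ASSS}.

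\begin{table}[h]\centering
\caption{Any-order arrivals with revocable acceptances. An asterisk marks a bound that is optimal among all randomized algorithms.}\label{tab}
\medskip
\begin{tabular}{lcc}
 & \textit{Before} & \textit{Here}\\\toprule
Probability of covering each requested point & -- & $(1/\phi^2)^*$\\
Proportional: ratio without predictions & $2\phi+1$ \cite{Garay} & $\phi^2$\\
Proportional: robustness at consistency $1+\epsilon$ & $O(1/\epsilon)$ \cite{Han} & $\Theta(1/\sqrt\epsilon)^*$\\
Unit: robustness at consistency $1$ & $2k+1$ \cite{K} & $5^*$\\\bottomrule
\end{tabular}
\end{table}

We borrow several tools. Accepting an unblocked item with just the probability that gives it a prescribed marginal is the contention resolution rule of Ezra et al.\ \cite{EFGT}. For matchings in trees, independence leads from this rule to the equation $p=(1-p)^2$ (see \cite{MMG}). Our contribution on the algorithmic side is that pruning to a minimal cover creates the same independence for arbitrary intervals. Ma, MacRury and Nuti \cite{MMN} prove hardness for contention resolution on trees under a concentration assumption. Our lower bound is for a different model, allows revoking, and makes no such assumption. For unit weights we use the windows of Cabello and P\'erez-Lantero \cite{CP}, and the idea from \cite{EHR} of holding a random color class of the intervals stored by a streaming algorithm. Switching between a trusting and a prediction-free algorithm is a common device, used for intervals in \cite{ASSS}.

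\medskip\noindent\textit{Structure of the paper.}
Section \ref{sec:prelim} fixes the model. Section \ref{sec:cover} proves the covering theorem. Section \ref{sec:pred} adds predictions, first for unit and then for proportional weights.

\section{Problem Setting and Definitions}\label{sec:prelim}

An instance is a finite sequence of intervals $I=[s_I,f_I)$. Two intervals \emph{conflict} if they intersect, and $I$ \emph{crosses} a point $c$ if $s_I<c<f_I$. Unit weights are $w(I)=1$ and proportional weights are $w(I)=f_I-s_I$. More generally, \emph{priced} weights are $w(I)=\int_I\pi$ for a nonnegative locally integrable function $\pi$.

The algorithm \emph{holds} a set of disjoint intervals. An interval can enter this set only when it arrives, and can leave at any time. In \cite{K} an interval leaves only when a new one displaces it. Our algorithms can be run in that way: keep each dropped interval, ignoring it in all decisions, until it is displaced. This can only enlarge the solution.

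The instance is fixed before the algorithm's coins are tossed. We write $\ALG$ for the weight held at the end and $\OPT$ for the offline optimum. An algorithm is $c$-competitive if $\E[\ALG]\ge\OPT/c$ on every instance. It is \emph{comparison-based} if the distribution of its decisions is unchanged when an increasing bijection of the line is applied to all endpoints. Throughout, $\phi=(1+\sqrt5)/2$ and $p=\phi^{-2}$, so that
\begin{equation}\label{eq:p}
1-p=\phi^{-1}\qquad\text{and}\qquad p=\frac{1+p^2}{3}.
\end{equation}

\noindent\textbf{Predictions.}
As in \cite{K}, each interval arrives with a bit $\Prd(I)$. The predictions are \emph{accurate} if the intervals with $\Prd(I)=1$ form an optimal solution. An algorithm is $\gamma$-\emph{consistent} if it is $\gamma$-competitive on instances with accurate predictions, and $\zeta$-\emph{robust} if it is $\zeta$-competitive on all instances.

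\medskip\noindent\textbf{Error.}
Fix any optimal solution, and call its members optimal. An optimal interval predicted $0$ has error $\eta(I)=w(I)$. A non-optimal interval predicted $1$ has error equal to the weight of the optimal intervals it conflicts with, minus $w(I)$. This is nonnegative by optimality. All other intervals have error $0$, and $\eta=\sum_I\eta(I)$.

Algorithm \texttt{Naive} of \cite{K} accepts each interval predicted $1$ that is disjoint from those it accepted before. It achieves $\OPT-\eta$. We need the argument in the following form, which includes the output of \texttt{Naive}.

\begin{lemma}[after \cite{K}]\label{lem:naive}
Let $T$ be a set of intervals predicted $1$, such that every optimal interval predicted $1$ intersects a member of $T$. Then $w(T)\ge\OPT-\eta$.
\end{lemma}
\begin{proof}
For $P\in T$, the optimal intervals that intersect $P$ weigh $w(P)+\eta(P)$ in total, whether or not $P$ is optimal. Every other optimal interval is predicted $0$, so its weight equals its error. Summing gives $\OPT\le w(T)+\eta$.
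\end{proof}

\section{Revoking without Predictions}\label{sec:cover}

Call a point \emph{requested} if some input interval contains it. Algorithm \texttt{Cover} maintains a family $\mathcal C$ of input intervals that covers all requested points and is \emph{irredundant}: no member lies in the union of the others. The family does not depend on the coins. The algorithm holds a random subfamily of it.

\begin{algorithm}[h]
\caption{\texttt{Cover}}
\begin{algorithmic}
\State $\mathcal C\gets\emptyset$
\State When $I$ arrives:
\If{$I\subseteq\bigcup\mathcal C$}
  \State Reject $I$
\Else
  \State Add $I$ to $\mathcal C$
  \While{some member of $\mathcal C$ lies in the union of the others}
    \State Delete the oldest such member from $\mathcal C$, and revoke it if it is held
  \EndWhile
  \State $N_I\gets$ the other members of $\mathcal C$ that conflict with $I$
  \If{no member of $N_I$ is held}
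    \State Accept $I$ with probability $\phi^{|N_I|-2}$, using a fresh coin
  \EndIf
\end{algorithmic}
\end{algorithm}

The new interval contains a point that was not requested before, so the loop never deletes it. The next lemma shows that the acceptance probability is at most $1$.

\begin{lemma}\label{lem:sep}
Suppose $I$ is added to $\mathcal C$, and let $x\in I$ be a point not requested before. Then $N_I$ consists of at most one interval lying to the left of $x$ and at most one lying to the right of $x$.
\end{lemma}
\begin{proof}
Among three intervals with a common point, one lies in the union of the other two. So no point is in three members of an irredundant family.

A member of $N_I$ is not contained in $I$, so it crosses $s_I$ or $f_I$. Two members crossing $s_I$ would share the point $s_I$ with $I$. Two members crossing $f_I$ would share with $I$ the points just below $f_I$. Hence there is at most one of each kind. Neither contains $x$, and $s_I\le x<f_I$. So the first lies to the left of $x$ and the second to its right.
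\end{proof}

\begin{theorem}\label{thm:cover}
At all times, algorithm \texttt{Cover} covers each requested point with probability at least $1/\phi^2$.
\end{theorem}
\begin{proof}
An interval that is still in $\mathcal C$ is held exactly when it was accepted on arrival. It therefore suffices to show that every interval added to $\mathcal C$ is accepted with probability exactly $p$. We use induction on the arrival time.

Let $I$ and $x$ be as in Lemma \ref{lem:sep}. Each earlier interval lies entirely to the left or entirely to the right of $x$, and intervals on opposite sides do not conflict. The sets $N_J$ are determined by the instance, and the decision on an interval $J$ depends only on its own coin and on the decisions on $N_J$. Thus the decisions on each side of $x$ are functions of the coins on that side.

By Lemma \ref{lem:sep}, the members of $N_I$ are therefore held independently. By induction, each is held with probability $p$. So $I$ is accepted with probability
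\[
(1-p)^{|N_I|}\,\phi^{|N_I|-2}=\phi^{-2}=p.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:cover}
Algorithm \texttt{Cover} is $\phi^2$-competitive for proportional weights, and for all priced weights simultaneously.
\end{corollary}
\begin{proof}
If $U$ is the set of requested points, then $\E[\ALG]\ge p\int_U\pi\ge p\cdot\OPT$.
\end{proof}

An algorithm could try to do better in two ways. It could correlate distant decisions, so that the two neighbors of a later interval tend to be absent together. It could also hold intervals with high probability at first and choose what to revoke later. We show that neither helps.

\begin{theorem}\label{thm:cover-neg}
For every randomized algorithm and every $\epsilon>0$, there is an instance with a requested point that the final solution covers with probability at most $1/\phi^2+\epsilon$.
\end{theorem}
\begin{proof}
We construct a random instance and a random requested point, from a finite set of possibilities, such that every deterministic algorithm covers the point with probability at most $p+\epsilon$. The theorem then follows by averaging. Choose integers $d\ge2$ and $r\ge1$ with $2^{-r}+2/\sqrt d\le\epsilon$.

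\medskip\noindent\emph{The instance.}
We maintain a set of integers called \emph{marks}, with two properties.
\begin{itemize}
\item[(a)] Each mark $x$ lies in exactly one released interval $I(x)$, and $I(x)\supseteq[x-\frac13,x+\frac13)$.
\item[(b)] Between any two consecutive marks there is an integer that is not requested.
\end{itemize}
Initially the marks are $2,4,\dots,2d^{r+1}$, and we release $[x-\frac13,x+\frac13)$ for each mark $x$. The sorted marks are always grouped into consecutive \emph{blocks} of $d$. There are $r$ rounds, each with two steps.
\begin{enumerate}
\item Independently for each block, choose a uniformly random pair $a<b$ of its marks. Let $c$ be the least unrequested integer between them. Release $[a+\frac14,b-\frac14)$, which becomes $I(c)$.
\item After all these intervals have been processed, independently for each block choose one of $a,b,c$ uniformly at random. The chosen points are the new marks.
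\end{enumerate}
The interval $I(c)$ contains $[c-\frac13,c+\frac13)$ and lies strictly between $a$ and $b$, so (a) is preserved. The space between two blocks is untouched, so (b) is preserved. By (a), $I(c)$ conflicts with both $I(a)$ and $I(b)$. Each round divides the number of marks by $d$. After $r$ rounds one block remains, and our point is a uniformly random mark of that block.

\medskip\noindent\emph{One round.}
Fix a deterministic algorithm. The \emph{density} of a block is the fraction of its marks $x$ for which $I(x)$ is held at the time the block is formed. Consider a block formed in some round, with density $m'$. Its marks come from $d$ earlier blocks, with densities $m_1,\dots,m_d$.

Let $Z_j$ indicate that, for the pair $a,b$ chosen in the $j$th of these blocks, both $I(a)$ and $I(b)$ were held at the start of the round. Let $\mathcal F$ be the history before the round. Given $\mathcal F$, the $Z_j$ are independent, and
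\[
\E[Z_j\mid\mathcal F]=m_j\cdot\frac{dm_j-1}{d-1}\le m_j^2 .
\]
After step 1, the algorithm holds at most $1+Z_j$ of the intervals $I(a),I(b),I(c)$. Indeed, the only way to hold two is to hold $I(a)$ and $I(b)$, and a lost interval cannot be recovered.

Let $X_j$ indicate that the interval of the $j$th new mark is held. Let $\mathcal G$ be the history up to the end of step 1. It determines the algorithm's solution. Given $\mathcal G$, the $X_j$ are therefore independent, and $\E[X_j\mid\mathcal G]\le(1+Z_j)/3$. Put
\[
\xi=\frac1d\sum_j\bigl(X_j-\E[X_j\mid\mathcal G]\bigr),\qquad
\xi'=\frac1d\sum_j\bigl(Z_j-\E[Z_j\mid\mathcal F]\bigr).
\]
By conditional independence both have second moment at most $1/(4d)$, so $\E|\xi|$ and $\E|\xi'|$ are at most $1/(2\sqrt d)$. Moreover,
\[
m'\le\frac1d\sum_j\frac{1+m_j^2}{3}+\xi+\frac{\xi'}3 .
\]
Write $y^+=\max\{y,0\}$. By \eqref{eq:p}, every $m\in[0,1]$ satisfies
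\[
\frac{1+m^2}{3}-p=\frac{(m+p)(m-p)}{3}\le\frac12(m-p)^+ .
\]
Combining the last two displays gives
\begin{equation}\label{eq:contract}
\E[(m'-p)^+]\le\frac1{2d}\sum_j\E[(m_j-p)^+]+\frac1{\sqrt d}.
\end{equation}

\noindent\emph{All rounds.}
Number the blocks from left to right. Let $e_i$ be the largest value of $\E[(m-p)^+]$ over the densities $m$ of the blocks present after $i$ rounds. Then $e_0\le1$, and \eqref{eq:contract} gives $e_i\le e_{i-1}/2+1/\sqrt d$. Hence $e_r\le2^{-r}+2/\sqrt d\le\epsilon$. By (a), the probability that our point is covered is the expected density of the last block, which is at most $p+e_r$.
\end{proof}

\begin{corollary}
Algorithm \texttt{Cover} is optimal among comparison-based algorithms for proportional weights. It is optimal among all algorithms for priced weights when the prices, and hence the weights, are revealed only at the end.
\end{corollary}
\begin{proof}
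Given an algorithm, take the instance and the integer point $x$ from the proof of Theorem \ref{thm:cover-neg}. No endpoint lies in $V=(x-\frac14,x+\frac14)$. So one input interval contains $V$, and the algorithm's solution meets $V$ with probability at most $p+\epsilon$. For the second claim, let $\pi$ be the indicator of $V$.

For the first claim, stretch $V$ to length $L$ and translate the rest of the line accordingly. A comparison-based algorithm behaves as before. Thus $\OPT\ge L$ and $\E[\ALG]\le(p+\epsilon)L+O(1)$ as $L\to\infty$.
\end{proof}

\texttt{Cover} uses an unbounded number of coins. This is necessary.

\begin{observation}
For algorithms that choose at random among finitely many deterministic ones, the best covering probability is exactly $1/3$.
\end{observation}
\begin{proof}
Since $|N_I|\le2$, the family $\mathcal C$ can be properly $3$-colored online. Holding a random color class achieves $1/3$.

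Conversely, suppose there are $K$ deterministic algorithms. Release $A_j=[5j,5j+2)$ and $B_j=[5j+1,5j+3)$ for $j=0,\dots,3^K$. From each pair, each algorithm holds $A_j$, $B_j$ or neither. So there are $i<j$ such that every one of the algorithms treats pairs $i$ and $j$ alike. None of them holds both $A_i$ and $B_j$. Now release $J=[5i+1,5j+2)$, which conflicts with both. Each algorithm ends with at most one of $A_i,J,B_j$. Each of these three contains a point that is in no other interval.
\end{proof}

\section{Revoking with Predictions}\label{sec:pred}

\textbf{Unit weights.}
To be $1$-consistent, our algorithm will reserve the space of certain intervals predicted $1$. The gaps between them are not known in advance. We therefore need a prediction-free subroutine that does well inside every possible gap.

Subroutine \texttt{Windows} adds colors to the streaming structure of \cite{CP}. A finite set of \emph{cuts} partitions the line into half-open \emph{windows}. After the first arrival, every window contains an input interval, and the input intervals contained in one window pairwise conflict. Among the intervals contained in a window $W$, two are \emph{stored}:
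\begin{itemize}
\item $L(W)$ has the smallest end point, with ties broken by the largest starting point;
\item $R(W)$ has the largest starting point, with ties broken by the smallest end point.
\end{itemize}
Identical intervals are ordered by age, and $L(W)$ may equal $R(W)$. Each stored interval has one or both of the colors $0,1$, and conflicting stored intervals share no color. An interval that ceases to be stored loses its colors.

\begin{algorithm}[h]
\caption{\texttt{Windows}}
\begin{algorithmic}
\State Store the first interval, with both colors, in the single window $\mathbb R$
\State When a later interval $I$ arrives, ignore it if it crosses a cut. Otherwise:
\State $W\gets$ the window containing $I$; \ $L\gets L(W)$; \ $R\gets R(W)$
\If{$s_I\ge f_L$}
  \State Cut $W$ at $f_L$. Store only $L$ on the left and only $I$ on the right
\ElsIf{$f_I\le s_R$}
  \State Cut $W$ at $s_R$. Store only $I$ on the left and only $R$ on the right
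\Else
  \State Recompute $L(W)$ and $R(W)$ among $L,R,I$
\EndIf
\If{$I$ is stored alone in its window}
  \State $I$ gets both colors
\ElsIf{$I$ is stored together with an older interval}
  \State The older interval keeps only its smallest color, and $I$ gets the other color
\EndIf
\end{algorithmic}
\end{algorithm}

We check the invariants. In the first case, every older interval in $W$ conflicts with $L$, so it starts before $f_L$ and is not in the right window. Those in the left window all end at $f_L$, and $L$ has the largest starting point among them. The second case is symmetric. In the third case, every older interval $J$ in $W$ satisfies $s_I<f_L\le f_J$ and $f_I>s_R\ge s_J$, so it conflicts with $I$. Finally, an interval gains colors only on arrival. Each color class is thus a legal solution with revoking.

\begin{lemma}\label{lem:windows}
Suppose \texttt{Windows} has processed a nonempty sequence and has $v$ windows.
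\begin{enumerate}
\item[(i)] Both color classes are nonempty, and their sizes sum to at least $v+1$.
\item[(ii)] Any set of disjoint input intervals has size at most $2v-1$.
\item[(iii)] Let $G$ be an interval of the line that contains $D$ stored intervals and $q$ disjoint input intervals. Then $q\le2D+1$. If $G$ is unbounded, then $q\le2D$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Every window has a color, and the window of the most recently stored interval has both.

(ii) At most one of the intervals lies in each window, and at most one crosses each of the $v-1$ cuts.

(iii) Let $h$ cuts lie in the interior of $G$. Suppose first that $G$ is bounded. If $h=0$, then $q\le1$. Otherwise $G$ contains $h-1$ windows between these cuts and meets one further window at each end. Let $e\le2$ of the $q$ intervals lie inside the two end windows. Counting as in (ii), $q\le h+(h-1)+e$.

If the left end window $W$ contains one of the $q$ intervals, then $R(W)$ starts no earlier than that interval, so $R(W)\subseteq G$. The same holds at the right end with $L(W)$. Hence $D\ge h-1+e$, and $q\le2D+1$.

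If $G$ is a half-line, it contains $h$ windows and has one end window. The same argument gives $q\le2h+e$ and $D\ge h+e$. If $G=\mathbb R$, use (ii).
\end{proof}

Algorithm \texttt{Trust-Unit} keeps a set $T$ of disjoint \emph{trusted} intervals. It runs one \emph{outer} copy of \texttt{Windows} on the whole input, and one \emph{inner} copy for each trusted interval.

\begin{algorithm}[h]
\caption{\texttt{Trust-Unit}}
\begin{algorithmic}
\State Choose $\beta\in\{0,1\}$ uniformly at random; \ $T\gets\emptyset$
\State When $I$ arrives:
\State Give $I$ to the outer copy
\If{$I\subseteq P$ for some $P\in T$}
  \State Give $I$ to the inner copy of $P$
\ElsIf{$\Prd(I)=1$, $I$ meets no member of $T$, and $I$ contains no two disjoint earlier intervals}
  \State Add $I$ to $T$, and start its inner copy with $I$ as the first interval
\EndIf
\State Hold the intervals of color $\beta$ in the inner copies
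\State Also hold the intervals of color $\beta$ in the outer copy that meet no member of $T$
\end{algorithmic}
\end{algorithm}

The held intervals are disjoint. Since $T$ only grows and inner copies receive only new arrivals, no lost interval returns.

\begin{theorem}\label{thm:unit}
For unit weights, algorithm \texttt{Trust-Unit} achieves $\ALG\ge\OPT-\eta$ for both values of its random bit, and $\E[\ALG]\ge\OPT/5$. In particular, it is $1$-consistent and $5$-robust.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:windows}(i), every inner copy contributes an interval, so $\ALG\ge|T|$. An optimal interval cannot contain two disjoint input intervals. So every optimal interval predicted $1$ is trusted or meets a trusted interval, and Lemma \ref{lem:naive} gives $|T|\ge\OPT-\eta$.

For robustness, let $a_0$ be the expected number of intervals held from the outer copy, and let $a_P$ be the expected number from the inner copy of $P$. Every optimal interval is of one of four kinds.
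\begin{enumerate}
\item It meets no member of $T$. Then it lies in a component of $\mathbb R\setminus\bigcup T$, and at most $|T|$ components are bounded. Each interval stored by the outer copy inside a component is held with probability at least $1/2$. By Lemma \ref{lem:windows}(iii), there are at most $4a_0+|T|$ optimal intervals of this kind.
\item It crosses an endpoint of some $P\in T$. There are at most two for each $P$.
\item It lies in some $P\in T$ and arrived before $P$. There is at most one for each $P$, because $P$ was trusted.
\item It was given to the inner copy of some $P\in T$. If that copy has $v$ windows, there are at most $2v-1\le4a_P-3$ of these, by Lemma \ref{lem:windows}(i) and (ii).
\end{enumerate}
Adding up,
\[
\OPT\le4a_0+|T|+\sum_{P\in T}(2+1+4a_P-3)=4\,\E[\ALG]+|T|\le5\,\E[\ALG].\qedhere
\]
\end{proof}

The proof charges five optimal intervals to a trusted interval: one in a neighboring gap, two at its endpoints, and an earlier and a later one inside it. All five losses can be forced at once.

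\begin{theorem}\label{thm:unit-neg}
Consider any randomized $1$-consistent algorithm for unit weights with revocable acceptances.
\begin{enumerate}
\item[(i)] It is not $\zeta$-robust for any $\zeta<5$.
\item[(ii)] For every integer $e\ge1$ and every $\epsilon>0$, there is an instance with $\eta=e$ and $\E[\ALG]\le\OPT-\eta+\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take integers $n\ge2$ and $m>6n$, and let $M=m+3$.

\emph{Phase 1} consists of the intervals $[j,j+m)$ for $j=0,\dots,(2n-1)M$, all predicted $0$. They lie in $[0,2nM)$, so the algorithm holds at most $2nM/m$ of them.

For a shift $u\in\{0,\dots,M-1\}$, let $b_i=u+(i-1)M$ for $i=1,\dots,2n$. These are all the integers in $[0,2nM)$ congruent to $u$ modulo $M$. Call a phase 1 interval \emph{aligned} if it crosses no $b_i$. Each phase 1 interval crosses $m-1$ consecutive integers, so it is aligned for exactly four shifts. Let $a$ be the number of aligned intervals held after phase 1. By averaging, we can fix $u$ so that
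\[
\E[a]\le\frac{2nM}{m}\cdot\frac4M=\frac{8n}{m}.
\]

\emph{Phase 2} consists of $P_i=[b_{2i-1},b_{2i})$ for $i=1,\dots,n$, predicted $1$. \emph{Phase 3} consists of $[b_i-1,b_i+1)$ for $i=1,\dots,2n$, predicted $0$.

\medskip\noindent\emph{Claim.}
Almost surely, after phase 3 the algorithm holds an interval inside every $P_i$.

\smallskip
To prove this, continue the instance with \emph{tiles}, all predicted $1$: the intervals $[j,j+1)\subseteq[-1,2nM)$ with integer $j$ that meet no $P_i$. Each input interval either lies inside some $P_i$ or contains a tile. The intervals inside one $P_i$ pairwise conflict, because $M<2m$. Hence the tiles and the $P_i$ form an optimal solution, and every optimal solution has an interval inside each $P_i$. The predictions are accurate, so the algorithm ends with an optimal solution almost surely. Nothing arrives inside a $P_i$ after phase 2. This proves the claim, and also the same statement after phase 2.

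\medskip
(i) Instead of the tiles, follow phase 3 with $C_i=[b_{2i}-2,b_{2i}-1)$ for $i=1,\dots,n$, predicted $0$. The following intervals are pairwise disjoint: the $2n$ intervals of phase 3, the $n$ intervals $C_i$, and the $2n-1$ phase 1 intervals $[b_i+1,b_i+1+m)$ with $i<2n$. So $\OPT\ge5n-1$.

The interval held inside $P_i$ after phase 3 is either $P_i$ or an aligned interval. If it is $P_i$, all other earlier intervals meeting $P_i$ are already lost. The final solution then has at most one interval meeting $P_i$, namely $P_i$ or $C_i$. If it is aligned, the final solution has at most four intervals meeting $P_i$: two crossing its endpoints, $C_i$, and one more inside it. Every interval that meets no $P_i$ is aligned. Thus $\ALG\le n+3a$, and $\E[\ALG]\le n+24n/m$. Letting $n$ and $m$ grow proves (i).

\medskip
(ii) Let $n=e+1$. Follow phase 2 directly with the $M$ integer unit intervals that partition $[0,2nM)\setminus[b_1,b_{2n})$, predicted $1$. An input interval that is not inside $[b_1,b_{2n})$ contains one of these. An input interval inside $[b_1,b_{2n})$ has length at least $m$, and $(2n-1)M<2nm$. So $\OPT\le M+2n-1$.

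This value is attained by the $M$ unit intervals, the $P_i$, and one phase 1 interval between each two consecutive $P_i$. Only the last $n-1$ are mispredicted, so $\eta=n-1=e$. The count in (i), with the claim applied after phase 2, gives $\ALG\le M+n+3a$. Therefore $\E[\ALG]\le\OPT-\eta+24n/m$, and we take $m$ large.
\end{proof}

\begin{corollary}
Among randomized $1$-consistent algorithms for unit weights, \texttt{Trust-Unit} has both the optimal robustness and the optimal additive dependence on the error.
\end{corollary}

\medskip\noindent\textbf{Proportional weights.}
Running \texttt{Cover} with probability about $\epsilon$ and \texttt{Naive} otherwise gives robustness of order $1/\epsilon$. We improve on this by letting the \texttt{Cover} branch return to the predictions as soon as the \texttt{Naive} branch has earned enough to provide robustness alone.

Let $V_t$ be the weight that \texttt{Naive} accepts from the first $t$ intervals, and let $\OPT_t$ be the optimum of those intervals. Both are nondecreasing and can be computed on the $t$th arrival. Given $\theta>0$, call step $t$ \emph{trusting} if $V_t\ge\theta\cdot\OPT_t$, and \emph{doubting} otherwise. Step $0$ is trusting.

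\begin{algorithm}[h]
\caption{\texttt{Trust-Proportional}\hfill Parameter: $\zeta\ge2\phi+1$}
\begin{algorithmic}
\State $q\gets\phi^2/\zeta$; \ $\theta\gets1/(\zeta-\phi^2)$
\State With probability $1-q$, run \texttt{Naive} throughout. Otherwise, when $I$ arrives at step $t$:
\If{exactly one of the steps $t-1$ and $t$ is trusting}
  \State Revoke all held intervals, and reset \texttt{Cover} to its empty state
\EndIf
\If{step $t$ is trusting}
  \State Accept $I$ if \texttt{Naive}, simulated on the whole input, accepts it
\Else
  \State Give $I$ to \texttt{Cover} and follow its decisions
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:prop}
For proportional weights, algorithm \texttt{Trust-Proportional} achieves
\[
\E[\ALG]\ge\max\left\{\frac{\OPT}{\zeta},\ \left(1-\frac{\phi^2}{\zeta(\zeta-\phi^2)}\right)\OPT-\eta\right\}.
\]
\end{theorem}
\begin{proof}
Let $V$ be the final value of $V_t$, and let $Y$ be the expected final weight of the switching branch. We claim that
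\begin{equation}\label{eq:switch}
Y\ge V-\theta\cdot\OPT\qquad\text{and}\qquad Y\ge p\,(\OPT-V/\theta).
\end{equation}

\underline{Case 1}: the last step is trusting. The second bound is trivial, since its right side is at most $0$. Let $t$ be the last doubting step, or $t=0$ if there is none. The branch holds everything that \texttt{Naive} accepted after step $t$. So $Y=V-V_t\ge V-\theta\cdot\OPT$.

\underline{Case 2}: the last step is doubting. Now the first bound is trivial. Let $t$ be the last trusting step, so that $\OPT_t\le V_t/\theta\le V/\theta$. The intervals after step $t$ have optimum at least $\OPT-\OPT_t$, and all of them were given to a fresh run of \texttt{Cover}. Corollary \ref{cor:cover} gives the second bound.

\smallskip
We have $\E[\ALG]=(1-q)V+qY$. Our parameters satisfy $qp=1/\zeta$ and $qp/\theta=1-q$, so the second bound in \eqref{eq:switch} gives $\E[\ALG]\ge\OPT/\zeta$. The first bound gives $\E[\ALG]\ge V-q\theta\cdot\OPT$, and $V\ge\OPT-\eta$ by Lemma \ref{lem:naive}.
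\end{proof}

At $\zeta=2\phi+1$, the best robustness available to deterministic algorithms, the consistency is $\phi\approx1.618$. At $\zeta=\phi^5\approx11.09$, where Han's deterministic algorithm \cite{Han} has consistency $\phi^2$, it is below $1.03$.

The quadratic dependence on $\zeta$ cannot be improved. Our instance places short intervals predicted $1$ under a long one predicted $0$, as in the deterministic lower bounds of \cite{K,Han}.

\begin{theorem}\label{thm:prop-neg}
If a randomized algorithm for proportional weights is $\gamma$-consistent and $\zeta$-robust, with $\zeta>1$, then
\[
\frac1\gamma\le1-\frac1{2\zeta(\zeta+1)}.
\]
\end{theorem}
\begin{proof}
Let $\rho=1/\zeta$. Release $I=[0,1)$, predicted $0$. Then release $n$ intervals of length $\rho/n$ that partition $[0,\rho)$, and finally $J=[\rho,1+\rho)$, all predicted $1$. These predictions are accurate, and $\OPT=1+\rho$.

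Let $q_j$ be the probability that $I$ is held just after the $j$th short interval is processed. The instance could end there, with optimum $1$, so robustness gives $q_j+j\rho/n\ge\rho$. Whenever $I$ is held at that moment, the $j$th short interval has been rejected. The expected length of the rejected short intervals is therefore at least
\[
\sum_{j=1}^n\frac\rho n\cdot\rho\Bigl(1-\frac jn\Bigr)=\frac{\rho^2}2\Bigl(1-\frac1n\Bigr).
\]
The algorithm ends with at most one of $I$ and $J$, so $\OPT-\E[\ALG]$ is at least this amount. Divide by $1+\rho$ and let $n\to\infty$.
\end{proof}

\begin{corollary}
As $\epsilon\to0$, the optimal robustness of a randomized $(1+\epsilon)$-consistent algorithm for proportional weights is $\Theta(1/\sqrt\epsilon)$. More precisely, it lies between $(1/\sqrt2-o(1))/\sqrt\epsilon$ and $(\phi+o(1))/\sqrt\epsilon$.
\end{corollary}

\end{document}
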